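\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\En}{\mathcal E}
\newcommand{\Ball}{\mathcal B}
\newcommand{\dd}{\,\mathrm d}

\title{\LARGE \bf
The peak torque needed for safe position tracking of a flexible
transmission system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much torque is needed to keep the motor angle of a
flexible transmission inside a prescribed funnel. The horizon is
finite, the motor starts on the reference, and we take the worst case
over initial states of energy at most $E$, as $E\to\infty$. The
supervised funnel controller of Hastir and Reis has peak torque
$\exp(\Gamma E+O(\sqrt E))$, with an explicit $\Gamma>0$. For a funnel
of constant width and known $E$, the least possible peak is asymptotic
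to an explicit multiple of $E^{2/3}$. Knowing $E$ only up to a large
factor $R$ multiplies this peak by $(\frac32+o(1))(\ln R)^{1/3}$. One
causal controller for all energies can obey a nondecreasing torque
bound $U(E)$ if and only if $\int^\infty E\,U(E)^{-3}\dd E<\infty$. If
the motor speed must also be bounded independently of $E$, the
criterion is $\int^\infty U(E)^{-1}\dd E<\infty$. Both criteria are met
by static feedback laws that contain no plant parameters.
\end{abstract}

\section{INTRODUCTION}
We ask how strong a motor must be in order to follow a reference safely
while it drives a gravitationally loaded inertia through an elastic
shaft. Safety means that the motor-angle error $e=y-y_{\rm ref}$ obeys
$\varphi(t)|e(t)|<1$ for a given funnel function $\varphi$.

Hastir and Reis \cite{HR} showed that a supervised funnel controller
achieves this, however much energy the shaft initially stores. Their
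result makes the torque bounded on each finite interval, but does not
say how large it is. Since the model is dissipative, it is natural to
look for a bound in terms of the energy.

The obstacle is that the energy controls the shaft torque only in
$\mathrm L^2$. A wave of amplitude $N$ and short duration $\Delta$
carries energy of order $N^2\Delta$. While it acts, it turns an
unrestrained motor by an angle of order $N\Delta^2$. This suggests that
a torque of order $E^{2/3}$ is needed at energy $E$.

Funnel control goes back to \cite{IRS} and is surveyed in \cite{BIR}.
The controller in \cite{HR} comes from \cite{HRpos}, where the input is
shown to be globally bounded for linear passive systems under an extra
strict dissipativity condition. A funnel design for drill strings is
given in \cite{BGMR}. Input requirements for finite-dimensional plants
with bounded disturbances are studied in \cite{HIR,DGB}. The trade-off
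between peak force and peak displacement is the subject of optimal shock
isolation \cite{SP,BBP}, from which we borrow the ideas of
constant-force and quadratic damping. We also use logarithmic barrier
Lyapunov functions \cite{TGT}. A logarithmic price for an unknown scale
is familiar from adaptive estimation \cite{Lep}. We are not aware of
earlier lower bounds on the torque for the present system.

Here we prove three sharp results. They concern a fixed finite horizon,
a motor that starts on the reference, and the worst initial state of
energy at most $E$, for large $E$. First, the peak torque of the
controller in \cite{HR} is exponential in $E$, and we find the rate.
Second, for a constant funnel, the optimal peak is of order $E^{2/3}$.
We find its constant, and the asymptotic cost of knowing $E$ only up to
a large factor. Third, we characterize the torque bounds that can be met
when nothing is known about $E$. For instance, $E^{2/3}(\ln E)^s$ is
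achievable exactly for $s>1/3$. If the energy-independent speed bound of
the controller in \cite{HR} is retained, then $E(\ln E)^s$ is achievable
exactly for $s>1$. The lower bounds in the last two results cover all
deterministic causal controllers, even those that know the model and
measure both ends of the shaft.

In Section~\ref{sec:model} we set up the problem and construct the test
waves. The three results are proved in Section~\ref{sec:torque}, and
Section~\ref{sec:example} contains an explicit example.

\section{MODEL DESCRIPTION}\label{sec:model}
The shaft angle $q(t,x)$, $0\le x\le L$, the motor angle $y=q(\cdot,0)$
and the load angle $\theta=q(\cdot,L)$ satisfy
\begin{subequations}\label{eq:plant}
\begin{align}
\rho q_{tt}&=kq_{xx},\\
J_m\ddot y&=u+kq_x(t,0)-d_m\dot y,\\
J_l\ddot\theta&=-kq_x(t,L)-d_l\dot\theta-\kappa\sin\theta,
\end{align}
\end{subequations}
where $u$ is the motor torque and all constants are positive. The
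energy is
\begin{align*}
\En={}&\tfrac12\int_0^L(kq_x^2+\rho q_t^2)\dd x
+\tfrac12J_m\dot y^2+\tfrac12J_l\dot\theta^2\\
&+\kappa(1-\cos\theta),
\end{align*}
and we write $\En^*(t):=\max_{[0,t]}\En$.

We use the following facts from \cite[Sec.~II]{HR}. System
\eqref{eq:plant} is a semilinear evolution equation in the energy space,
with a globally Lipschitz nonlinearity and a bounded input operator. The
outputs $y$ and $\dot y$ are bounded functionals of the state. Each
initial state and each $u\in\mathrm L^1_{\rm loc}$ give a unique mild
solution. It is a locally uniform limit of classical solutions and
satisfies
\begin{equation}\label{eq:energy}
\En(t)\le\En(0)+\int_0^tu\dot y\dd s.
\end{equation}

Throughout, we fix $T>0$ and
$y_{\rm ref},\varphi\in\mathrm W^{3,\infty}(\mathbb R_{\ge0})$ with
$\inf\varphi>0$. Put $v_0:=\dot y_{\rm ref}(0)$. Let $\Ball_E$ be the
set of initial states $\xi=(q,q_t)|_{t=0}\in\mathrm H^2\times\mathrm H^1$
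with
\[
y(0)=y_{\rm ref}(0),\qquad \dot y(0)=v_0,\qquad \En(0)\le E,
\]
the endpoint velocities being the traces of $q_t$. These states have the
regularity required in \cite{HR}. Let $\Ball_\infty:=\bigcup_E\Ball_E$.
The letter $C$ denotes constants that may depend on $T$, the plant, the
prescribed functions and the design parameters, but not on $E$ or on the
initial state. We always take $E\ge1$.

A \emph{controller} on $\Ball_{\bar E}$, $\bar E\le\infty$, assigns an
input $u_\xi\in\mathrm L^\infty(0,T)$ to each $\xi\in\Ball_{\bar E}$,
subject to causality: if $u_\xi$ produces the same $(y,\theta)$ on
$[0,t]$ from $\xi$ and from $\xi'$, then $u_{\xi'}=u_\xi$ a.e.\ on
$[0,t]$. Any deterministic causal feedback from $y$, $\theta$ and their
derivatives with unique closed-loop solutions has this property. The
controller is \emph{safe} if all its trajectories satisfy
$\varphi|e|<1$ on $[0,T]$. Its \emph{peak torque} is
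\[
P(E):=\sup_{\xi\in\Ball_E}\|u_\xi\|_{\mathrm L^\infty(0,T)},
\qquad E\le\bar E.
\]

To describe the waves in the shaft, set
\[
c:=\sqrt{k/\rho},\quad Z:=\sqrt{\rho k},\quad T_0:=L/c,\quad b:=d_m+Z,
\]
and $z_\pm:=kq_x\pm Zq_t$. The wave arriving at the motor is
$f(t):=z_+(t,0)$. For a $2T_0$-periodic Lipschitz function $p$, let
$\xi[p]$ be the initial state with $y(0)=y_{\rm ref}(0)$ and
\[
z_\pm(0,x)=p(\pm x/c)\pm Zv_0.
\]

\begin{lemma}\label{lem:waves}
Every mild solution satisfies
\begin{gather}
J_m\ddot y=u+f-b\dot y\quad\text{a.e.},\label{eq:motor}\\
\int_s^{s+T_0}f^2\dd t\le4Z\En(s),\label{eq:window}
\end{gather}
and $f|_{[s,s+T_0]}$ is determined by the state at time $s$. In
particular, $\int_0^tf^2\le C\En^*(t)$ for $t\le T$.

The state $\xi[p]$ belongs to $\Ball_\infty$, has $\dot\theta(0)=v_0$
and $\theta(0)=y_{\rm ref}(0)+\frac1{2Z}\int_0^{2T_0}p$, and satisfies
\begin{equation}\label{eq:testenergy}
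4Z\En(0)\le\big(\|p\|_{\mathrm L^2(0,2T_0)}+C\big)^2.
\end{equation}
For this state and every input, $f=p+Zv_0$ on $[0,T_0]$, and
\begin{equation}\label{eq:free}
|f-p|\le C\big(1+\sqrt{\En^*(T)}\big)\quad\text{a.e.\ on }[0,T].
\end{equation}
\end{lemma}
\begin{proof}
Classical solutions satisfy $\partial_tz_\pm=\pm c\,\partial_xz_\pm$, so
that $f(s+t)=z_+(s,ct)$ for $0\le t\le T_0$. They also satisfy
$kq_x(t,0)=f-Z\dot y$, which gives \eqref{eq:motor}, and the reflection
rules
\[
z_-(\cdot,0)=z_+(\cdot,0)-2Z\dot y,\quad
z_+(\cdot,L)=z_-(\cdot,L)+2Z\dot\theta.
\]
The transport formulas make the boundary traces depend continuously in
$\mathrm L^2$ on the solution, so these identities extend to mild
solutions. The energy of the shaft is
$\frac1{4k}\int_0^L(z_+^2+z_-^2)\dd x$, and $k/c=Z$. This yields
\eqref{eq:window}. The initial values and \eqref{eq:testenergy} follow
from $q_t=(z_+-z_-)/(2Z)$ and $q_x=(z_++z_-)/(2k)$.

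Finally, follow the characteristic from $(t,0)$ back to time zero, where
it carries the value $p(t)\pm Zv_0$. It undergoes at most $T/T_0$
reflections, and each changes its value by at most $C\sqrt{\En^*(T)}$.
This proves \eqref{eq:free}.
\end{proof}

While a wave is arriving, a controller cannot know whether more is to
come. It is therefore limited to the torque that it would use if the
wave ended at once. The next lemma makes this precise.

\begin{lemma}\label{lem:causal}
There is a constant $C_0$ with the following property. Let
$0<t_1\le\min\{T,T_0/2\}$ and $p\in\mathrm L^2(0,t_1)$, and put
\[
E_p(t):=\tfrac1{4Z}
\big((1+C_0\sqrt{t_1})\|p\|_{\mathrm L^2(0,t)}+C_0\big)^2.
\]
Every safe controller on $\Ball_{\bar E}$ with $\bar E\ge E_p(t_1)$
satisfies
\begin{equation}\label{eq:lowpos}
\int_0^{t_1}(t_1-t)\big[p(t)-P(E_p(t))\big]\dd t
\le\frac{J_m}{\varphi(t_1)}+C_0t_1,
\end{equation}
and one of its trajectories satisfies
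\begin{equation}\label{eq:lowvel}
\int_0^{t_1}\big[p(t)-P(E_p(t))\big]\dd t\le J_m\dot y(t_1)+C_0.
\end{equation}
\end{lemma}
\begin{proof}
Choose $\tilde p\in\mathrm C_c^\infty(0,t_1)$ with
$\|p-\tilde p\|_2\le1$. For $t\in(0,t_1]$, cut it off shortly after $t$
to obtain $p_t\in\mathrm C_c^\infty(0,t_1)$ with $p_t=\tilde p$ on
$[0,t]$ and $\|p_t\|_2\le\|p\|_{\mathrm L^2(0,t)}+2$. Fix
$\psi\in\mathrm C_c^\infty(T_0/2,T_0)$ with integral one and set
\[
\xi_t:=\xi\big[p_t-\psi\textstyle\int p_t\big],
\]
where the argument is extended periodically from $[0,2T_0]$. Since
$|\int p_t|\le\sqrt{t_1}\|p_t\|_2$, estimate \eqref{eq:testenergy} gives
$\xi_t\in\Ball_{E_p(t)}$ for a suitable $C_0$.

All these states have the same $\theta(0)$ and $\dot\theta(0)$, and
$z_-(\cdot,L)=-Zv_0$ on $[0,T_0]$. On this interval the load obeys
\[
J_l\ddot\theta=Zv_0-(d_l+Z)\dot\theta-\kappa\sin\theta,
\]
so its motion is the same for all of them. On $[0,t]$, both $\xi_t$ and
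$\xi_{t_1}$ give $f=\tilde p+Zv_0$. By \eqref{eq:motor} and causality,
$u:=u_{\xi_{t_1}}$ coincides with $u_{\xi_t}$ there. Thus
$\|u\|_{\mathrm L^\infty(0,t)}\le P(E_p(t))$ for every $t$, and hence
$u(t)\ge-P(E_p(t))$ almost everywhere.

Along the trajectory from $\xi_{t_1}$, equation \eqref{eq:motor} gives
$u+\tilde p\le J_m\ddot e+b\dot e+C$. Moreover, $e(0)=\dot e(0)=0$ and
$|e|<1/\varphi$. Integration against $t_1-t$ and against $1$ proves the
claims, because replacing $\tilde p$ by $p$ changes the integrals by at
most $t_1^{3/2}$ and $t_1^{1/2}$, respectively.
\end{proof}

\section{PEAK TORQUE OF SAFE POSITION TRACKING}\label{sec:torque}
We begin with the controller of \cite{HR,HRpos}. Let
$\alpha,\beta,\delta,\tau_f>0$ and
$u_{\rm ext}\in\mathrm W^{2,\infty}(\mathbb R_{\ge0})$. With
\[
\gamma(s):=\frac s{1-s^2},\qquad\chi:=\varphi e,\qquad
V:=\frac1{\tau_f\varphi},
\]
the feedback reads
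\begin{subequations}\label{eq:HR}
\begin{align}
\eta&=\tau_f\big(\dot\chi+\alpha\gamma(\chi)+\delta\chi\big),
\label{eq:eta}\\
u&=u_{\rm ext}-V\big(k_a\eta+\beta\gamma(\eta)\big).
\end{align}
\end{subequations}
A supervisor raises the gain $k_a$ by a fixed amount, at rate $\nu>0$,
whenever $|\eta|$ reaches a level in $(0,1)$. States in $\Ball_\infty$
have $\chi(0)=\eta(0)=0$. For them, \cite[Prop.~1]{HR} provides a unique
closed-loop trajectory, whose state is Lipschitz on $[0,T]$ and for
which
\[
\max_{[0,T]}|\chi|<1,\quad\max_{[0,T]}|\eta|<1,\quad
0\le k_a(t)\le k_a(0)+\nu t.
\]
We use no other property of the supervisor.

\begin{proposition}\label{prop:exp}
Under \eqref{eq:HR}, the speed $|\dot y|$ is bounded uniformly over
$\Ball_\infty$, and as $E\to\infty$,
\[
\ln P(E)=\Gamma E+O(\sqrt E),\qquad
\Gamma:=\frac{2\sqrt{\rho k}\,\tau_f^2}{\beta J_m}\max_{[0,T]}\varphi^2.
\]
The infimum of the margin $1-|\eta(t)|$ over $t\in[0,T]$ and
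$\Ball_E$ is $\exp(-\Gamma E+O(\sqrt E))$.
\end{proposition}
\begin{proof}
Let $B(s):=-\frac12\ln(1-s^2)$, so that $B'=\gamma$ and
$0\le B\le|\gamma|$. Since $|\gamma(s)|=|s|\exp(2B(s))$, the two
asymptotic formulas follow once we show that the supremum of $B(\eta)$
over $[0,T]$ and $\Ball_E$ is $\frac12\Gamma E+O(\sqrt E)$. With
$V_0:=\min_{[0,T]}V$ we have $\frac12\Gamma=Z/(\beta J_mV_0^2)$.

\emph{Energy estimate.} From \eqref{eq:eta}, $|\eta|<1$ and $\chi(0)=0$
we get $|\gamma(\chi)|\le1/(\alpha\tau_f)$. Hence $\dot\chi$,
$\gamma'(\chi)$ and $\dot y$ are bounded independently of the initial
state. Differentiating \eqref{eq:eta} and using \eqref{eq:motor} gives
\begin{equation}\label{eq:etadot}
J_m\dot\eta=-\beta\gamma(\eta)+(f+g)/V,\qquad|g|\le C,
\end{equation}
and therefore
\begin{equation}\label{eq:Bdot}
J_m\tfrac{\mathrm d}{\mathrm dt}B(\eta)
=-\beta\gamma(\eta)^2+\gamma(\eta)(f+g)/V.
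\end{equation}
Young's inequality and Lemma~\ref{lem:waves} yield
$B(\eta(t))+\int_0^t\gamma(\eta)^2\le C(1+\En^*(t))$. Since
$|u\dot y|\le C(1+|\gamma(\eta)|)$, inequality \eqref{eq:energy} gives
$\En^*\le E+C\sqrt{1+\En^*}$. Thus
\begin{equation}\label{eq:apriori}
\En^*(t)\le E+C\sqrt E,\quad
B(\eta(t))+\int_0^t\gamma(\eta)^2\le CE.
\end{equation}

\emph{Upper bound.} Given $t\in[0,T]$, there is an $s\in[0,t]$ with
$t-s\le T_0$ and $|\gamma(\eta(s))|\le C\sqrt E$. Indeed, take $s=0$ if
$t\le T_0$, and use \eqref{eq:apriori} otherwise. The right-hand side of
\eqref{eq:Bdot} is at most $(f+g)^2/(4\beta V_0^2)$. By
\eqref{eq:window} and \eqref{eq:apriori},
\begin{align*}
B(\eta(t))&\le C\sqrt E+
\frac{\big(\sqrt{4Z\En(s)}+C\big)^2}{4\beta J_mV_0^2}\\
&\le\tfrac12\Gamma E+C\sqrt E.
\end{align*}

\emph{Lower bound.} By \eqref{eq:free} and \eqref{eq:apriori}, there is
a constant $C_1$ such that, with $a:=C_1\sqrt E$,
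\begin{equation}\label{eq:slack}
|f+g-p|\le aV\quad\text{whenever }\xi[p]\in\Ball_E.
\end{equation}
For large $E$, choose $I=[t_1,t_1+2J_m/a]\subset[0,T]$ containing a
minimizer of $V$. Then $I$ is shorter than $T_0$, and
$V\le V_0+C/\sqrt E$ on $I$. Let $\gamma_+(s):=\gamma(\max\{s,0\})$ and
solve
\begin{equation}\label{eq:zeta}
J_m\dot\zeta=a+\beta\gamma_+(\zeta)
\end{equation}
with $\zeta(t_1)=-1$. The solution reaches any given $\zeta_*\in(0,1)$
at a time $t_2\in I$. Define $p:=2J_mV\dot\zeta$ on $[t_1,t_2]$. Then
\begin{align*}
\int_{t_1}^{t_2}p^2\dd t
&=4J_m\int_{t_1}^{t_2}V^2\big(a+\beta\gamma_+(\zeta)\big)\dot\zeta\dd t\\
&\le4J_m\big(V_0+C/\sqrt E\big)^2\big(2a+\beta B(\zeta_*)\big).
\end{align*}
Using steep ramps, extend $p$ to a $2T_0$-periodic Lipschitz function,
adding at most $1$ to the squared norm over a period. Choose $\zeta_*$
with $B(\zeta_*)=\frac12\Gamma E-C_2\sqrt E$. By \eqref{eq:testenergy},
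\[
4Z\En(0)\le4ZE+(C-4\beta J_mV_0^2C_2)\sqrt E,
\]
with $C$ independent of $C_2$. Hence $\xi[p]\in\Ball_E$ for a large
constant $C_2$ and all large $E$.

On $[t_1,t_2]$, relations \eqref{eq:etadot}, \eqref{eq:slack} and
\eqref{eq:zeta} give
\begin{equation}\label{eq:compare}
J_m(\dot\eta-\dot\zeta)\ge\beta\big(\gamma_+(\zeta)-\gamma(\eta)\big).
\end{equation}
The right-hand side is nonnegative wherever $\eta\le\zeta$. Since
$\eta(t_1)\ge\zeta(t_1)$, it follows that $\eta(t_2)\ge\zeta_*$.
\end{proof}

We next find the least torque that any controller can use. Suppose that
$\varphi$ is constant, and define
\[
P_*(E):=\Big(\frac{3\rho k\varphi}{2J_m}\Big)^{1/3}E^{2/3}.
\]
For $R\ge1$, let
\[
\mathcal R(E,R):=\inf\ \sup_{E\le E'\le RE}\frac{P(E')}{P_*(E')},
\]
where the infimum runs over the safe controllers on $\Ball_{RE}$. For
$R=1$ the controller is designed for a known energy bound. For $R>1$ it
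has to be economical over a whole range of energies.

\begin{proposition}\label{prop:opt}
Let $\varphi$ be constant.
\begin{itemize}
\item[(a)] $\lim_{E\to\infty}\mathcal R(E,1)=1$. That is, the least peak
torque of a safe controller on $\Ball_E$ is $(1+o(1))P_*(E)$.
\item[(b)] Both $\liminf_{E\to\infty}\mathcal R(E,R)$ and
$\limsup_{E\to\infty}\mathcal R(E,R)$ equal
$(\frac32+o(1))(\ln R)^{1/3}$ as $R\to\infty$.
\end{itemize}
\end{proposition}
\begin{proof}
Put $A_*:=4ZE$. Given $r>0$, define $K$ by
\begin{equation}\label{eq:K}
K^3=\frac{3\varphi r^3}{32J_m},\quad\text{so that}\quad
rP_*(E')=K(4ZE')^{2/3}.
\end{equation}
We shall use that, for $A,N>0$,
\begin{equation}\label{eq:max}
\max_{\Delta\ge0}\Big(\sqrt{A\Delta^3/3}-\tfrac12N\Delta^2\Big)
=\frac{3A^2}{32N^3},
\end{equation}
the maximum being attained at $\Delta=3A/(4N^2)$.

\emph{Lower bounds.} Fix $R$ and $r>\liminf_E\mathcal R(E,R)$. Along a
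sequence $E\to\infty$, there are safe controllers with
$P(E')\le K(4ZE')^{2/3}$ for $E\le E'\le RE$. Note that $P$ is
nondecreasing.

For $R=1$, fix $\mu\in(0,1)$ and set $N:=KA_*^{2/3}$ and
$t_1:=3\mu A_*/(4N^2)$. Let $p$ be the positive multiple of $t_1-t$ with
$\|p\|_2^2=\mu A_*$. Then $t_1\to0$, and $E_p(t_1)\le E$ for large $E$.
By \eqref{eq:max}, the left-hand side of \eqref{eq:lowpos} is at least
\[
\frac{3\mu^2}{32K^3}=\frac{\mu^2J_m}{\varphi r^3}.
\]
Letting $E\to\infty$ and then $\mu\to1$ gives $r\ge1$.

For $R>1$, take $p(t):=a/(t_0-t)^2$ on $[0,t_1]$, where
\[
a:=\frac{243}{64K^3},\quad t_0^3:=\frac{a^2}{3A_*},\quad
t_1:=(1-R^{-1/3})t_0.
\]
The function $A(t):=a^2/(3(t_0-t)^3)$ increases from $A_*$ to $RA_*$,
and $\|p\|^2_{\mathrm L^2(0,t)}=A(t)-A_*$. Since $t_1\to0$, we have
$4ZE_p(t)\le A(t)$ for large $E$. Consequently,
$P(E_p(t))\le KA(t)^{2/3}=\frac34p(t)$. The left-hand side of
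\eqref{eq:lowpos} is then at least
\[
\frac a4\int_0^{t_1}\frac{t_1-t}{(t_0-t)^2}\dd t
\ge\frac a{12}(\ln R-3).
\]
As $a/12=27J_m/(8\varphi r^3)$, we obtain $r^3\ge\frac{27}8(\ln R-3)$.

\emph{The controllers.} Fix $R$, $r$ and $\lambda>\varphi$. Let
$\sigma:=\dot e+\lambda e$, let $\operatorname{sat}$ be the projection
onto $[-1,1]$, and apply
\begin{equation}\label{eq:friction}
u=b\dot y+J_m(\ddot y_{\rm ref}-\lambda\dot e)
-N\operatorname{sat}\sigma,\quad N:=KA^{2/3}.
\end{equation}
In case (a) we take $A\equiv A_*$. In case (b) we take
\[
A(t):=\mu A_*+\int_0^t\mathrm e^{-\lambda(t-s)}f(s)^2\dd s,\qquad
\mu:=\mathrm e^{-\lambda T_0}.
\]
This is causal, since \eqref{eq:motor} recovers the past of $f$ from
that of $u$ and $y$. On successive intervals of length $T_0$, the
function $f$ is fixed in advance by Lemma~\ref{lem:waves}. There,
\eqref{eq:motor} and \eqref{eq:friction} form a globally Lipschitz
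differential equation for $(y,\dot y)$. Hence the closed loop has a
unique solution.

We have $J_m\dot\sigma=f-N\operatorname{sat}\sigma$. Thus
$v:=\max\{|\sigma|-1,0\}$ satisfies $v(0)=0$ and
\begin{gather}
J_m\dot v\le|f|-N\quad\text{a.e.\ on }\{v>0\},\label{eq:v}\\
|e(t)|\le\frac1\lambda+\int_0^t\mathrm e^{-\lambda(t-s)}v(s)\dd s.
\label{eq:e}
\end{gather}

Consider a state in $\Ball_{E'}$ with $E\le E'\le RE$. Below, $C$ may
depend on $R,r,\lambda$, and $o(1)$ refers to $E\to\infty$, uniformly in
$E'$ and in the state. As long as $\En^*\le2RE$, we have
$\int f^2\le CE$, and $N$ lies between two positive multiples of
$E^{2/3}$. From \eqref{eq:v} and $|f|-N\le f^2/(4N)$ we get
$v\le CE^{1/3}$. Multiplying \eqref{eq:v} by $v$ and using
$2(|f|-N)\le f^2/N-N$ gives $\int Nv\le\int vf^2/N\le CE^{2/3}$. Hence
$\int v\le C$, $|e|\le C$ and $|\dot y|\le C(1+v)$. By
\eqref{eq:friction} and \eqref{eq:energy},
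\begin{equation}\label{eq:boot}
|u|\le N+CE^{1/3},\qquad\En^*\le E'+CE^{2/3}.
\end{equation}
For large $E$ the level $2RE$ is therefore never reached, and these
estimates hold on $[0,T]$. By \eqref{eq:window}, the integral of $f^2$
over any subinterval of length at most $T_0$ is at most $(1+o(1))4ZE'$.

\emph{Upper bound in (a).} Let the components of $\{v>0\}$ have lengths
$\Delta_i$, and let $A_i$ be the integral of $f^2$ over the $i$th one.
At its left endpoint $v=0$. Integrating \eqref{eq:v} once gives
$\Delta_i\le A_i/N^2\le CE^{-1/3}$. Integrating twice, and using the
Cauchy--Schwarz inequality and \eqref{eq:max}, bounds the integral of
$J_mv$ over the component by $3A_i^2/(32N^3)$.

For large $E$, the components that meet an interval of length $T_0/3$
lie in one interval of length $T_0$. For these components,
$\sum A_i^2\le(\sum A_i)^2\le(1+o(1))A_*^2$. Splitting the integral in
\eqref{eq:e} into pieces of length $T_0/3$ and using \eqref{eq:K}, we
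find
\[
\varphi|e|\le\frac\varphi\lambda
+\frac{1+o(1)}{r^3(1-\mathrm e^{-\lambda T_0/3})}.
\]
For any $r>1$ we can thus fix $\lambda$ so that the controller is safe
for all large $E$. By \eqref{eq:boot}, $P(E)\le(r+o(1))P_*(E)$. This
proves (a).

\emph{Upper bound in (b).} With $m:=\mu+(1-\mu)^{-1}$, we have
$A\le(m+o(1))4ZE'$. Hence \eqref{eq:boot} gives
\begin{equation}\label{eq:ratio}
P(E')\le(m^{2/3}r+o(1))P_*(E').
\end{equation}
Set $w:=J_mv$ and $\Psi:=3w^2/(2N)$. From \eqref{eq:v} and
$\dot A\ge f^2-\lambda A$,
\[
\dot\Psi\le\frac{3w|f|}N-3w-\frac{w^2f^2}{NA}+\frac23\lambda\Psi.
\]
Since $N^3=K^3A^2$, the arithmetic--geometric mean inequality gives
\[
\frac{3w|f|}N\le w+w+\frac{w^2f^2}{NA}+\frac{81}{256K^3}\frac{f^2}A.
\]
Therefore
\[
\dot\Psi+w\le\frac{81}{256K^3}\Big(\frac{\dot A}A+\lambda\Big)
+\frac23\lambda\Psi.
\]
Here $\Psi(0)=0$ and $\int_0^T\Psi\le CE^{-1/3}\int_0^Tv=o(1)$. We
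integrate and use \eqref{eq:K} and \eqref{eq:e} to obtain
\[
\varphi|e|\le\frac\varphi\lambda
+\frac{27}{8r^3}\Big(\ln\frac{mR}\mu+\lambda T\Big)+o(1).
\]
The controller is safe for large $E$ whenever the first two terms have
sum less than one. Together with \eqref{eq:ratio}, this shows
\[
\limsup_{E\to\infty}\mathcal R(E,R)^3
\le\frac{27m^2}{8(1-\varphi/\lambda)}
\Big(\ln\frac{mR}\mu+\lambda T\Big).
\]
Divide by $\ln R$, let $R\to\infty$, and then let $\lambda\to\infty$, so
that $m\to1$. This proves (b).
\end{proof}

For a variable funnel, the same proof gives the lower bounds with
$\varphi(0)$ and the upper bounds with $\max_{[0,T]}\varphi$ in place of
$\varphi$. In particular, the order $E^{2/3}$ is unchanged.

The feedback \eqref{eq:friction} uses the model and an energy range, and
in case (b) also the motor acceleration. A funnel controller should need
none of these. The last result describes exactly which torque bounds
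remain possible.

\begin{proposition}\label{prop:test}
Let $U:[1,\infty)\to(0,\infty)$ be nondecreasing. The funnel need not be
constant.
\begin{itemize}
\item[(a)] There is a safe controller on $\Ball_\infty$ with
$P(E)\le U(E)$ for all sufficiently large $E$ if and only if
\[
\int_1^\infty\frac{E}{U(E)^3}\dd E<\infty.
\]
\item[(b)] There is such a controller for which, in addition, $|\dot y|$
is bounded uniformly over $[0,T]$ and $\Ball_\infty$ if and only if
\[
\int_1^\infty\frac{1}{U(E)}\dd E<\infty.
\]
\end{itemize}
In both cases the controller can be taken to be a function of
$(t,e,\dot e)$ that depends neither on the plant parameters nor on $T$.
\end{proposition}
\begin{proof}
Put $a_j:=4^j/U(2^j)^3$ in case (a) and $a_j:=2^j/U(2^j)$ in case (b).
As $U$ is monotone, each integral condition is equivalent to
$\sum_{j\ge0}a_j<\infty$.

\emph{Necessity.} For $\mu>0$, let
\[
U_j:=\max\{U(2^j),2^{2j/3}\},\quad
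\Delta_j:=\mu2^j/U_j^2\le\mu2^{-j/3}.
\]
Place intervals $I_j$ of lengths $\Delta_j$, $j_0\le j\le n$,
consecutively from time zero, and set $p:=2U_j$ on $I_j$. Their total
length is $t_1\le5\mu$, and $\|p\|^2_{\mathrm L^2(0,t)}\le8\mu2^j$ for
$t\in I_j$. For small $\mu$ and large $j_0$, both independent of $n$,
Lemma~\ref{lem:causal} applies, $E_p\le2^j$ on $I_j$, and hence
$p-P(E_p)\ge U_j$ on $I_j$. Now \eqref{eq:lowpos} gives
\[
\mu^2\sum_{j=j_0}^n\frac{4^j}{U_j^3}=\sum_{j=j_0}^nU_j\Delta_j^2\le C.
\]
Thus $\sum4^j/U_j^3$ converges. Its terms tend to zero, so $U_j=U(2^j)$
for large $j$, and the condition in (a) follows. In case (b),
\eqref{eq:lowvel} also bounds $\sum U_j\Delta_j=\mu\sum2^j/U_j$.

\emph{Construction of a barrier.} Suppose that $\sum a_j<\infty$. We
first pass to a slowly varying majorant, a standard device. Choose
summable $a_j'>0$ with $a_j/a_j'\to0$, and let
\[
\ell(s):=\sum_{j\ge0}a_j'\operatorname{sech}
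\big(\tfrac17\ln(2^{-j}s)\big),\qquad s\ge1,
\]
with the $a_j'$ scaled so that $\ell(1)=1$. Then $\ell\in\mathrm C^1$
and
\[
|s\ell'|\le\tfrac17\ell,\qquad
\int_1^\infty\frac{\ell(s)}s\dd s<\infty,\qquad a_j=o(\ell(2^j)).
\]
Define
\begin{align*}
U_0(s)&:=(s^2/\ell(s))^{1/3},&h(s)&:=(s\ell(s))^{2/3}&&\text{in (a)},\\
U_0(s)&:=s/\ell(s),&h(s)&:=s&&\text{in (b)}.
\end{align*}
The function $U_0$ is increasing, $U_0(2^j)=o(U(2^j))$, and
$U_0(Ms)\le M^{8/7}U_0(s)$ for $M\ge1$. It therefore suffices to achieve
$P(E)\le CU_0(CE)$.

In both cases $h$ is an increasing $\mathrm C^1$-diffeomorphism of
$[1,\infty)$, and $h'/U_0\le\ell/s$. Define $\Lambda$ by
$\Lambda(h(s)):=\Lambda_0U_0(s)$. For a suitable constant $\Lambda_0>0$,
\begin{equation}\label{eq:Lambda}
\int_1^\infty\frac{\mathrm dh}{\Lambda(h)}=1,\qquad
\frac34\le\frac{h\Lambda'(h)}{\Lambda(h)}\le\frac54.
\end{equation}
Indeed, with $\omega:=s\ell'/\ell\in[-\frac17,\frac17]$, the last
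quotient equals $(2-\omega)/(2+2\omega)$ in (a) and $1-\omega$ in (b).
For $|s|<1$, define $W(s)\ge1$ and $S(s)$ by
\[
\int_1^{W(s)}\frac{\mathrm dh}{\Lambda(h)}=s^2,\qquad
S(s):=W'(s)=2s\Lambda(W(s)).
\]
Then $W\in\mathrm C^2$ is even, $W(0)=1$, and $W(s)\to\infty$ as
$|s|\to1$. We derive a priori bounds first and discuss existence at the
end.

\emph{Sufficiency in (b).} Keep \eqref{eq:eta} and apply
\begin{equation}\label{eq:newb}
u=-\beta VS(\eta).
\end{equation}
As long as $|\chi|,|\eta|<1$, the energy estimate in the proof of
Proposition~\ref{prop:exp} applies with $S(\eta)$ and $W(\eta)-1$ in
place of $\gamma(\eta)$ and $B(\eta)$. It gives $|\dot y|\le C$ and
$W(\eta)\le CE$. Hence $|u|\le CU_0(CE)$.

\emph{Sufficiency in (a).} With $w:=\dot\chi$, apply
\begin{equation}\label{eq:newa}
u=-\frac{S(\chi)+D(w)}\varphi,\qquad
D(w):=\frac{w\Lambda(1+w^2)}{\sqrt{1+w^2}}.
\end{equation}
We omit the arguments $\chi$ of $W,S$ and $w$ of $D$. As long as
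$|\chi|<1$, equation \eqref{eq:motor} gives
\[
J_m\dot w=-S-D+g,\qquad|g|\le C(1+|w|+|f|).
\]
Set
\[
H:=W+\tfrac12J_mw^2,\quad N:=\Lambda(H),\quad\vartheta:=(1+w^2)/H.
\]
Then $H\ge1$, $\vartheta\le C$ and $\dot H=w(g-D)$. By
\eqref{eq:Lambda}, $H-1\le N$, so $H\le CN$. Moreover, $\Lambda(h)^2/h$
is increasing, and $\Lambda(1+w^2)/N$ lies between $\vartheta^{3/4}$ and
$\vartheta^{5/4}$. It follows that
\begin{gather*}
|S|\le2N,\qquad|D|\le C\vartheta^{3/4}N,\\
S'\le2\Lambda(W)+5\Lambda(W)^2/W\le CN^2/H.
\end{gather*}
Let $G(h):=\sqrt h\,\Lambda(h)$, so that $N\le\sqrt H\,G'(H)\le2N$. For
$M\ge1$, consider
\[
\mathcal L:=MG(H)+J_mwS.
\]
Since $|wS|\le CG(H)$, we have $\mathcal L\ge G(H)$ for large $M$.
Differentiation gives
\begin{align*}
\dot{\mathcal L}&=MG'(H)w(g-D)+S(g-S-D)+J_mw^2S'\\
&\le-X+CMN|g|,
\end{align*}
where
\[
X:=MG'(H)wD+S^2-C_3\vartheta^{3/4}N^2
\]
and $C_3$ is independent of $M$. Fix $\vartheta_0\in(0,1)$ with
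\[
J_m\vartheta_0\le1,\qquad2\vartheta_0W(\tfrac12)\le1,\qquad
C_3\vartheta_0^{3/4}\le\tfrac1{12}.
\]
We distinguish three cases.
\begin{itemize}
\item If $\vartheta\le\vartheta_0$, then $W\ge H/2\ge W(\frac12)$. Thus
$|\chi|\ge\frac12$ and $S^2\ge\Lambda(W)^2\ge2^{-5/2}N^2\ge N^2/6$.
Since $wD\ge0$, we get $X\ge N^2/12$.
\item If $\vartheta>\vartheta_0$ and $|w|\ge1$, then
$G'(H)wD\ge\frac12\vartheta_0^{7/4}N^2$. Hence $X\ge N^2/12$ once $M$ is
fixed large enough.
\item Otherwise $H<2/\vartheta_0$, and $X\ge N^2/12-C$.
\end{itemize}
Using $|w|\le C\sqrt N$ and Young's inequality, we conclude that
\begin{equation}\label{eq:Lyap}
\dot{\mathcal L}\le-\tfrac1{24}N^2+C(1+f^2).
\end{equation}
Thus $G(H(t))+\int_0^tN^2\le C(1+\En^*(t))$. Since
$|u\dot y|\le CN^{3/2}$, H\"older's inequality and \eqref{eq:energy}
give $\En^*\le E+C(1+\En^*)^{3/4}$. Hence $\En^*\le CE$ and
$G(H)\le CE$. Finally, $G(h(s))=\Lambda_0s$, so that
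$|u|\le CN\le CU_0(CE)$.

\emph{Existence and uniqueness.} For given $E$, these bounds confine
$(\chi,\eta)$, respectively $(\chi,w)$, to a compact subset of the
domain of the feedback. Replace $\gamma$, $S$ and $D$ by bounded,
globally Lipschitz functions that agree with them near the corresponding
ranges. The closed loop is then a semilinear equation whose nonlinearity
is continuous in time and uniformly Lipschitz in the state. Such an
equation has a unique mild solution on $[0,T]$
\cite[Ch.~6, Thm.~1.2]{Pazy}. By continuity and the a priori bounds,
this solution never reaches the region where the feedback was modified.
The same bounds apply to every solution of the original closed loop,
which is therefore unique.
\end{proof}

If $y_{\rm ref}$ and $\varphi$ are constant, the torque bound for
\eqref{eq:newa} holds on all of $\mathbb R_{\ge0}$. In this case
$u\dot y\le-\varphi^{-2}\frac{\mathrm d}{\mathrm dt}W(\chi)$, so
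$\En(t)\le E$ for all $t$. The constants in \eqref{eq:Lyap} do not
depend on $T$, and $\mathcal L\le CN^2$. Hence
$\dot{\mathcal L}\le-\mathcal L/C+C(1+f^2)$, and \eqref{eq:window} gives
$\sup_{t\ge0}\mathcal L\le CE$.

\section{NUMERICAL EXAMPLE}\label{sec:example}
The exponential growth is already severe at moderate energies. We show
this by explicit estimates for the parameters of \cite[Sec.~IV]{HR}:
$L=\rho=1$, $k=20$, $J_m=0.3$, $J_l=0.5$, $d_m=1$, $d_l=0.75$,
$\kappa=3$, $\alpha=\beta=1$, $\delta=0.5$, $\tau_f=0.25$, $k_a(0)=0$,
$\nu=10$ and $u_{\rm ext}=0$. We take $y_{\rm ref}=0$ and
$1/\varphi\equiv0.3$, the limiting funnel radius used there. Then
$V=1.2$, $T_0>0.22$ and $\Gamma\approx20.7$.

The remainder in \eqref{eq:etadot} is now
\[
g=-k_aV\eta-\big(b-J_m(\gamma'(\chi)+0.5)\big)\dot y.
\]
For $t\le0.045$ we have $k_a\le0.45$, and \eqref{eq:eta} gives
$|\chi|\le0.18$ and $|\dot y|\le1.29$. Thus $|g|\le8=aV$ with $a:=20/3$.
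Solve \eqref{eq:zeta} from $\zeta(0)=0$ until
$1-\zeta(t_2)^2=10^{-12}$. This happens at a time $t_2\le J_m/a=0.045$.
On $[0,t_2]$ let $p:=2J_mV\dot\zeta$. Then
\[
\frac1{4Z}\int_0^{t_2}p^2\dd t\le\frac{J_mV^2}Z(a+6\ln10)<1.98,
\]
and $\frac1{2Z}\int_0^{t_2}p\dd t<0.081$. Extend $p$ periodically with
sufficiently steep ramps. The state $\xi[p]$ then has shaft energy below
$1.98$, both inertias at rest, and gravitational energy below $0.01$. It
therefore lies in $\Ball_2$. Since $f=p$ on $[0,t_2]$, the comparison
\eqref{eq:compare} applies and yields
\[
|u(t_2)|\ge V\gamma(\zeta(t_2))>10^{12}.
\]
The energy involved is less than a third of the amount $2\kappa=6$
needed to lift the load to its upright position.

For comparison, under $u=-45y$ inequality \eqref{eq:energy} gives
$22.5\,y^2\le2$ for every state in $\Ball_2$. This feedback does not
enforce the speed limit of \eqref{eq:HR}, but it keeps $|y|<0.3$ with
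$|u|<13.5$.

\section{CONCLUSION}
We quantified the torque that motor-angle safety requires over a finite
horizon, for a motor starting on the reference and large initial energy
$E$. The supervised funnel controller needs a torque exponential in $E$.
Changing its barrier lowers this to nearly linear growth, and no
controller with an energy-independent speed bound reaches linear growth.
Without such a speed bound, the optimal order is $E^{2/3}$ when $E$ is
known. When $E$ is unknown, an unbounded extra factor is unavoidable,
and an integral test describes the admissible factors.

These are worst-case statements over energy balls for a shaft without
internal damping. The waves in the lower bounds are short and have large
amplitude. The results therefore do not predict large torques for a
start from rest, and they leave open the optimal torque when the initial
shaft torque is bounded pointwise.

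\end{document}
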